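# Sampling and Approximation Losses Need Not Compound in Continuous Influence Maximization with Budget Saving

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous influence maximization with budget saving (CIM-BS) asks for a $d$-dimensional marketing strategy mix that maximizes the influence spread in an $n$-node network plus a concave reward for unspent budget. Chen, Zhang and Zhao solve it by running an approximation algorithm on $\tilde O(nd/(\varepsilon^2\mathrm{OPT}))$ reverse reachable (RR) sets, and they pay the sampling loss on top of the approximation loss. We show that the two losses need not compound. For Lipschitz, monotone, DR-submodular activation functions, we compute one mix that has ratio $\min\{1-1/e,\,1/\kappa\}$, up to an additive error, under every reweighting of the RR sets by factors in $[1,\kappa]$. The time is polynomial in the size, Lipschitz constants and radius of the instance, and in the inverse error. This ratio is optimal for every $\kappa$.

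Consequently, $O(nd\ln\ln(16\Lambda)/(\varepsilon\,\mathrm{OPT}))$ RR sets give a $(1-1/e-\varepsilon)$-approximation with constant probability, where $\Lambda$ is a sensitivity bound that is polynomial in the same instance parameters. We also prove, unconditionally, that $\Omega(nd/(\varepsilon\,\mathrm{OPT}))$ RR sets are necessary, even for $\Lambda=2$. The lower bound holds for $d\gtrsim\varepsilon^{-2}\ln(1/\varepsilon)$ and $\mathrm{OPT}\gtrsim d/\varepsilon$. It applies to algorithms that see the network only through RR sets and make $\exp(o(\varepsilon^2d/\ln(1/\varepsilon)))$ queries to the activation functions.

## 1 Introduction

In continuous influence maximization [12], a marketer divides a budget among $d$ strategies. A mix $x\in\mathbb R_+^d$ turns each node $v$ into a seed with probability $h_v(x)$, and the seeds start a diffusion of expected size $g(x)$. Chen, Zhang and Zhao [6] add a convex cost $c(x)$, a budget $k$, and a reward $s(x)=\lambda(k-c(x))$ for what is left over. They call the maximization of $g+s$ CIM-BS.

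Their main tool is a reduction based on reverse influence sampling (RIS). It draws enough RR sets to estimate $g$ to accuracy $\varepsilon\,\mathrm{OPT}$ on a net of the feasible region, and then runs a gradient method on the estimate. For norm costs and failure probability $n^{-\ell}$, it uses
$$O\!\left(\frac{n\,\big(d\ln(kL/\varepsilon)+\ell\ln n\big)}{\varepsilon^2\,\mathrm{OPT}}\right)$$
RR sets, where $L$ is a Lipschitz constant of the objective. The factor $\varepsilon^{-2}$ looks unavoidable. An efficient algorithm may lose a factor $1-1/e$ on the sample, which seems to leave only $\varepsilon$ for the estimation error.

In this paper, we determine how far this bound can be improved. Our starting point is that a constant relative error in the weights of the RR sets can be absorbed at no cost. Given monotone DR-submodular functions $f_1,\dots,f_\theta$, we efficiently find one point that is a $(1-1/e)$-approximation for $\sum_iw_if_i$, up to a small additive error, *simultaneously for all weights* $w_i\in[1,\frac e{e-1}]$ (Theorem 2). The budget-saving term is kept in full. For weights in $[1,\kappa]$, the same point achieves the minimum of $1-1/e$ and $1/\kappa$ rather than their product, and this is optimal (Theorem 4).

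Such a point needs a much coarser sample. We obtain a $(1-1/e-\varepsilon)$-approximation from
$$O\!\left(\frac{n\,\big(d\ln\ln(16\Lambda)+\ell\ln n\big)}{\varepsilon\,\mathrm{OPT}}\right)$$
RR sets (Theorem 3), where $\Lambda$ is the sensitivity bound of Definition 2. This holds for general Lipschitz, monotone, DR-submodular activation functions, with no smoothness or independence assumption.

In the other direction, let $d\gtrsim\varepsilon^{-2}\ln(1/\varepsilon)$ and $\mathrm{OPT}\gtrsim d/\varepsilon$. We show that an algorithm that learns the network only from RR sets needs either $\Omega(nd/(\varepsilon\,\mathrm{OPT}))$ of them or $\exp(\Omega(\varepsilon^2d/\ln(1/\varepsilon)))$ queries to the activation functions (Theorem 5). For constant failure probability, the two bounds on RR sets differ by $O(\ln\ln(16\Lambda))$, and they match when $\Lambda=O(1)$. Exhaustive search does not need the factor $1/\varepsilon$, so this factor is the price of efficiency.

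In summary, we contribute (a) the optimal approximation ratio under unknown weights, and (b) nearly matching upper and lower bounds on the number of RR sets for CIM-BS. Our general algorithm takes polynomial time of high degree, and we claim no speedup over [6]. The proofs are in the appendix.

**Related works.** RIS is due to Borgs et al. [3] and was refined by Tang et al. [21]. Sadeh et al. [17] bound the number of forward simulations, with dependence $\varepsilon^{-2}$. Zhang [23] and Seddighin [18] remove the seed budget from the running time of discrete influence maximization.

The ratios in [6] are $1/2$ in general and $1-1/e$ for independent strategy activation, the latter through the concave bound of Karimi et al. [10]. Mitra et al. [14] later obtained $1-1/e$ for a smooth monotone DR-submodular function plus a smooth concave one, extending a result of Sviridenko et al. [20] for linear terms. Thus the ratio itself is not new. To our knowledge, the best previous bound on RR sets in terms of $d$ comes from combining [14] with the reduction of [6].

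For stochastic DR-submodular maximization, Hassani et al. [8] prove upper and lower bounds of order $\varepsilon^{-2}$. They count calls to a noisy gradient oracle, whereas one RR set determines a whole function. Rates of order $d/\varepsilon$ are known for exp-concave objectives [13, 16], but our objective is not even concave. Robust influence maximization [5] and distributionally robust submodular maximization [19] treat other kinds of uncertainty, and their guarantees multiply $1-1/e$ by the loss due to that uncertainty.

We borrow several ideas. Optimizing an auxiliary potential follows Filmus and Ward [7], and our potential is a Poisson version of the harmonic score of proportional approval voting. The tangent bounds and the integration in Lemma 4 adapt the Poisson process argument of Calinescu et al. [4]. We add constraints as in Kelley's method [11], use a margin argument in the style of Bartlett [1], and hide an optimal solution as in Vondrák [22].

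## 2 Preliminary and Model

We use the triggering model on a directed graph with $n\ge2$ nodes. Each node independently draws a subset of its in-neighbors, and the edges from this subset to the node become live. A mix $x$ makes each node $v$ a seed independently with probability $h_v(x)$. The influence spread $g(x)$ is the expected number of nodes reachable from the seeds along live edges.

**Definition 1 (CIM-BS [6]).** Given a convex domain $\mathcal D\subseteq\mathbb R_+^d$, a convex cost $c\ge0$, a budget $k$ and $\lambda\ge0$, let $\mathcal P=\{x\in\mathcal D:c(x)\le k\}$ and $s(x)=\lambda(k-c(x))$. The task is to maximize $g+s$ over $\mathcal P$. We write $x^*$ for a maximizer and $\mathrm{OPT}$ for its value.

A function $f$ on $\mathbb R_+^d$ is *DR-submodular* if $f(x+\delta e_j)-f(x)$ is nonincreasing in $x$ for all $j$ and $\delta>0$. We assume that each $h_v:\mathbb R_+^d\to[0,1]$ is monotone, DR-submodular and $L_h$-Lipschitz in the 2-norm. We also assume that $c$ is $L_c$-Lipschitz, and that $\mathcal P$ is nonempty and compact with $\|x\|_2\le\Delta$ on $\mathcal P$. *Independent strategy activation* is the case $h_v(x)=1-\prod_j(1-q_{v,j}(x_j))$, where each $q_{v,j}$ is concave, nondecreasing and $[0,1]$-valued.

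For a Lipschitz DR-submodular $f$, we write $\nabla f$ for the vector of right partial derivatives. It exists because $f$ is concave in each coordinate, and it is nonincreasing. Changing one coordinate at a time gives
$$\langle\nabla f(z+u),u\rangle\le f(z+u)-f(z)\le\langle\nabla f(z),u\rangle\qquad(z,u\ge0).\tag{1}$$
Monotone DR-submodularity is preserved by sums and by composition with a nondecreasing concave function. For $[0,1]$-valued functions, it is also preserved by $(f,f')\mapsto1-(1-f)(1-f')$.

An *RR set* $R$ consists of the nodes that reach a uniformly random root in a fresh live-edge graph. Put $f_R(x)=1-\prod_{v\in R}(1-h_v(x))$. This function is monotone, DR-submodular and $nL_h$-Lipschitz, and $g(x)=n\,\mathbb E f_R(x)$ [6, Lemma 1]. For independent RR sets $R_1,\dots,R_\theta$, we denote sample averages by $\hat{\mathbb E}$ and set $\hat g(x)=n\,\hat{\mathbb E}f_R(x)$.

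An *RIS algorithm* learns about the network only by drawing independent RR sets. It learns about $h_v$ only by *queries*, which return $h_v(z)$ and $\nabla h_v(z)$ at any chosen $z\ge0$. In running times we count real operations, queries, subgradients of $c$, and projections onto $\mathcal P$. As in [6], running times may depend polynomially on the Lipschitz constants and on $\Delta$.

Throughout, $\alpha=1-1/e$, $\psi(t)=1-e^{-t}$, and $z_\pm=\max\{\pm z,0\}$.

## 3 Gradient Method with Few Reverse Reachable Sets

Section 3.1 shows what a small sample guarantees. Section 3.2 identifies the optimization guarantee that fits it, and Section 3.3 gives algorithms with that guarantee.

### 3.1 Properties of a Small Sample

**Definition 2 (Sensitivity Bound).** A number $\Lambda\ge1$ is a *sensitivity bound* if some vector $a$ with positive entries satisfies $\sum_jx_j/a_j\le d$ for all $x\in\mathcal P$, and $\sum_{v\in R}\langle\nabla h_v(0),a\rangle\le\Lambda$ for every possible RR set $R$.

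Taking $a_j=\Delta/\sqrt d$ shows that $\max\{1,n\sqrt d\,L_h\Delta\}$ is always a sensitivity bound, and we never use a larger one. For the 1-norm cost, one can take the even split $a_j=k/d$. Diminishing returns allow a multiplicative net, whose size depends only mildly on $\Lambda$.

**Lemma 1.** For each $t\in(0,1]$ there is a set $\mathcal N_t\subseteq\mathbb R_+^d$ of size at most $(9\ln(e\Lambda)/t^2)^d$ with the following property. Every $x\in\mathcal P$ has an $x'\in\mathcal N_t$ such that $f_R(x')\le f_R(x)\le f_R(x')+2t$ for all possible RR sets $R$.

For a failure probability $\delta\in(0,1)$, put
$$H=d\ln\ln(16\Lambda)+\ln(1/\delta).$$

**Lemma 2.** Fix a function $b(R)\in[0,1]$ and let $Z_x(R)=f_R(x)-b(R)$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, all $x\in\mathcal P$ satisfy
$$\mathbb EZ_x\ \ge\ \tfrac45\,\hat{\mathbb E}(Z_x)_+-\tfrac54\,\hat{\mathbb E}(Z_x)_--CH/\theta .$$

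The error here decays as $1/\theta$ rather than $1/\sqrt\theta$. In exchange, gains on the sample are discounted and losses are inflated by constant factors.

### 3.2 Algorithmic Framework Based on Robust Points

The constant factors in Lemma 2 amount to a reweighting of the sample. The weights depend on the unknown optimum, so we ask for a guarantee under all of them.

**Definition 3 (Robust Point).** Let $f_1,\dots,f_\theta:\mathbb R_+^d\to[0,1]$, let $f_0$ be concave on $\mathcal P$, and write $F_w=\frac1\theta\sum_{i=1}^\theta w_if_i$. A point $x\in\mathcal P$ is *$\xi$-robust* if
$$F_w(x)+f_0(x)\ \ge\ \alpha F_w(y)+f_0(y)-\xi\qquad\text{for all }y\in\mathcal P,\ w\in[1,1/\alpha]^\theta.$$
It is *robust for the sample* if this holds with $f_i=f_{R_i}$, $f_0=\frac5{4n}s$ and $\xi=1/\theta$.

**Theorem 1.** There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, every point $x$ that is robust for a sample of $\theta$ RR sets satisfies
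$$(g+s)(x)\ \ge\ (1-1/e)\,g(x^*)+s(x^*)-C_0\,nH/\theta .$$

Since $\mathrm{OPT}$ is unknown, we double the sample until the error term is small, as in [21].

> **Algorithm 1: Robust-RIS.**
> **Input:** an instance, a sensitivity bound $\Lambda$, and parameters $\varepsilon,\ell$.
> 1. Set $I=\lceil\log_2(10n)\rceil$ and $\delta=1/(3In^\ell)$.
> 2. For $i=1,\dots,I$:
>    - Draw $\theta=\lceil2^iC_0H/\varepsilon\rceil$ fresh RR sets.
>    - Compute a point $x$ that is robust for this sample, using Algorithm 2.
>    - If $(\hat g+s)(x)\ge3C_0nH/(\varepsilon\theta)$ or $i=I$, return $x$.

### 3.3 Gradient Algorithms for Robust Points

Both of our algorithms use the potential
$$\Phi(t)=\int_0^t\frac{1-e^{-z}}z\,dz .$$
Since $\Phi'(t)=\int_0^1e^{-zt}dz$, we have $0<\Phi'\le1$ and $-\frac12\le\Phi''\le0$ for $t\ge0$. The potential is chosen so that one tangent inequality serves a whole interval of weights.

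**Lemma 3.** For all $t,t^*\in[0,1]$ and $w\in[1,1/\alpha]$,
$$w\,\big(\psi(t)-\alpha t^*\big)\ \ge\ \Phi'(t)\,(t-t^*).$$

**Independent Strategy Activation Case.** The algorithm UpperGrad-RIS of [6] uses the concave functions $\bar f_R(x)=\min\{1,\sum_{v\in R}\sum_jq_{v,j}(x_j)\}$. Applying $\Phi$ to each of them is enough.

**Proposition 1.** Assume independent strategy activation and let $0<\xi\le1/2$. If $x$ maximizes the concave function $\frac1\theta\sum_i\Phi(\bar f_{R_i}(x))+f_0(x)$ over $\mathcal P$ within additive error $\xi^2$, then $x$ is $\xi$-robust for $f_i=f_{R_i}$.

**General Case.** Here no such explicit concave bound is available. We instead cut the range of each $f_i$ into $N$ levels and apply $\Phi$ to each level.

A *lifted point* $\omega$ consists of $x\in\mathcal P$ and, for $i\in[\theta]$ and $j\in[N]$, numbers $p_{ij}\ge0$ with $\sum_jp_{ij}\le1$ and vectors $u_{ij}\in[0,\Delta]^d$. Let $\mathcal W$ be the set of lifted points, and put $t_{ij}=\sum_{l\ge j}p_{il}$. Informally, $\omega$ claims that a share $u_{ij}$ of $x$ pays for a $p_{ij}$ fraction of a point where $f_i\ge j/N$.

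With $L$ a common Lipschitz constant, the claims are checked by the convex functions
$$K_i(\omega)=L\,\Big\|\Big(\sum_ju_{ij}-x\Big)_+\Big\|_2,\qquad K_{i,j,z}(\omega)=p_{ij}\Big(\frac jN-f_i(z)\Big)-\langle\nabla f_i(z),u_{ij}\rangle ,$$
which we call *cuts*. We do not check every $z$. We check only the points
$$z_{ijm}=\sum_{l<j}u_{il}+\frac mN\,u_{ij},\qquad m\in[N],$$
which lie on a path that spends the shares in increasing order of level.

**Lemma 4.** Let $N\ge2$ and $\eta=N^{-2}$, and let $f_i:\mathbb R_+^d\to[0,1]$ be monotone, DR-submodular and $L$-Lipschitz. If $K_i(\omega)\le\eta$ and $K_{i,j,z_{ijm}}(\omega)\le\eta$ for all $j,m\in[N]$, then
$$f_i(x)\ge\frac1N\sum_{j=1}^N\psi(t_{ij})-\frac2N .$$

> **Algorithm 2: LevelGrad.**
> **Input:** $f_0,f_1,\dots,f_\theta$, the set $\mathcal P$, bounds $L,\Delta\ge1$, and accuracy $\xi$.
> 1. Set $N=\lceil8/\xi\rceil$, $\eta=N^{-2}$, $\rho=1/(3\theta dN^2\Delta^2)$, $\zeta=\rho\eta^2/(64dL^2)$, $M=10L\Delta/\eta$, and $\mathcal K=\{K_1,\dots,K_\theta\}$.
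> 2. By the projected subgradient method, find $\omega\in\mathcal W$ that maximizes, within additive error $\zeta$,
> $$J_{\mathcal K}(\omega)=\frac1{\theta N}\sum_{i,j}\Phi(t_{ij})+f_0(x)-\rho\|\omega\|_2^2-M\max_{K\in\mathcal K}K(\omega).$$
> 3. If $K_{i,j,z}(\omega)>\eta$ for some $z=z_{ijm}$, add this cut to $\mathcal K$, with $z$ now fixed, and go to step 2.
> 4. Return the component $x$ of $\omega$.

**Theorem 2.** Let $L,\Delta\ge1$. Let $f_1,\dots,f_\theta:\mathbb R_+^d\to[0,1]$ be monotone, DR-submodular and $L$-Lipschitz, and let $f_0$ be concave with an oracle for supergradients of norm at most $L$. For every $\xi\in(0,1]$, LevelGrad deterministically returns a $\xi$-robust point in time polynomial in $d,\theta,L,\Delta$ and $1/\xi$.

Combining Theorems 1 and 2 gives our upper bound.

**Theorem 3.** Suppose that $\mathrm{OPT}\ge1$ and $\lambda k\le n$, and let $\varepsilon\in(0,1)$ and $\ell\ge1$. With probability at least $1-n^{-\ell}$, Robust-RIS draws
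$$O\!\left(\frac{n\,\big(d\ln\ln(16\Lambda)+\ell\ln n\big)}{\varepsilon\,\mathrm{OPT}}\right)$$
RR sets and returns $x\in\mathcal P$ with $(g+s)(x)\ge(1-1/e-\varepsilon)\mathrm{OPT}$. Apart from drawing the RR sets, its time is polynomial in $n,d,L_h,\lambda L_c,\Delta,\ell$ and $1/\varepsilon$.

The two assumptions in Theorem 3 serve only to bound the doubling loop.

## 4 Lower Bounds

**Unknown weights.** The interval $[1,1/\alpha]$ in Definition 3 cannot be enlarged. Moreover, robust points are optimal for every other interval of weights as well.

**Theorem 4.** Let $\kappa\ge1$.

(a) Every $\xi$-robust point $x$ satisfies, for all $y\in\mathcal P$ and $w\in[1,\kappa]^\theta$,
$$F_w(x)+f_0(x)\ge\min\{1-1/e,\ 1/\kappa\}\,F_w(y)+f_0(y)-\xi .$$

(b) Fix $\varepsilon>0$, and let $f_0=0$ and $\mathcal P=\{x\ge0:\|x\|_1\le1\}$. There is an instance in which no point has ratio $1/\kappa+\varepsilon$ for all $w\in[1,\kappa]^\theta$. Also, no algorithm with $\mathrm{poly}(d)$ queries has ratio $1-1/e+\varepsilon$ with constant probability, even for $\theta=1$, $w=1$ and $L=\sqrt d$.

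The last statement is the familiar oracle barrier [22], which we derive from the same lemma as Theorem 5. The next two examples show that the existing methods do compound their losses.

*Example 1 (the concave bound of [6]).* Take two disjoint RR sets of $r$ nodes each, with $h_v(x)=\min\{x_v,1\}$, the 1-norm cost, $k=1$ and $\lambda=0$. Spreading the budget evenly over the first set maximizes $\bar f_{R_1}+\bar f_{R_2}$. Under the weights $(1,\kappa)$, this point has ratio $(1-(1-1/r)^r)/\kappa$, which tends to $\alpha/\kappa$.

*Example 2 (continuous greedy [2]).* Let $d=2$, $\mathcal P=\{x\ge0:x_1+x_2\le1\}$ and $\lambda=0$. Take isolated nodes with
$$h_v(x)=\tfrac12\big[1-(1-x_2)(1-b_v\psi(x_1))\big],$$
where coordinates are capped at 1, and the numbers $b_v\in\{\frac12,\frac32\}$ have mean $1-2\varepsilon$. Let $\hat b$ be their sample mean. On the segment $x_2=0$, $x_1<1$, we have $\partial_1\hat g-\partial_2\hat g=\frac n2(\hat b-1)$. So if $\hat b>1$, continuous greedy ends at $(1,0)$, where the true ratio is $\alpha(1-2\varepsilon)<\alpha-\varepsilon$.

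For fair coins, the event $\hat b>1$ has probability at least $1/4$. By Pinsker's inequality, the bias changes this probability by $O(\varepsilon\sqrt\theta)$. Hence continuous greedy needs $\Omega(\varepsilon^{-2})$ RR sets to succeed with probability $4/5$, although $d$, $\Lambda$ and $n/\mathrm{OPT}$ are constants.

**The number of RR sets.** Our main lower bound applies to all RIS algorithms, including randomized and adaptive ones.

**Theorem 5.** There are absolute constants $c_1,C_1>0$ with the following property. Let $0<\varepsilon\le1/200$, let $d\ge C_1\varepsilon^{-2}\ln(1/\varepsilon)$ be a multiple of 6, let $d/\varepsilon\le W_0\le n/2$, and let $0\le\lambda\le W_0/3$. Then there is a distribution over CIM-BS instances with $n$ nodes, the 1-norm cost, a box domain, sensitivity bound $2$ and $\mathrm{OPT}\in[W_0,2W_0]$, on which the following holds. Every RIS algorithm that uses at most
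$$c_1\,\frac{nd}{\varepsilon W_0}\ \text{ RR sets}\qquad\text{and}\qquad\exp\!\Big(\frac{c_1\varepsilon^2d}{\ln(1/\varepsilon)}\Big)\ \text{ queries}$$
returns a $(1-1/e-\varepsilon)$-approximation with probability at most $1/5$.

These instances have $L_h\le d/\varepsilon$ and $\Delta\le2$. The theorem therefore covers all polynomial-time RIS algorithms when, for example, $d\ge\varepsilon^{-3}$ is large and $n=\mathrm{poly}(d)$. The networks are disjoint stars with deterministic edges, so they belong to both the independent cascade and the linear threshold model.

The construction shows which kind of sampling error cannot be absorbed. Most of the value lies with one hub, where a query-bounded algorithm gets only $1-1/e$. A $\Theta(\varepsilon)$ fraction lies in $\Theta(d)$ small groups, most of which the sample misses entirely.

Some limit on queries is necessary, as the next result shows.

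**Proposition 2.** There is an absolute constant $C_2$ such that, if $\theta\ge C_2nH/\mathrm{OPT}$, then with probability at least $1-2\delta$ every exact maximizer of $\hat g+s$ over $\mathcal P$ is a $(1-1/e)$-approximation.

## 5 Conclusion and Further Work

An efficient algorithm for CIM-BS can tolerate a factor $e/(e-1)$ of uncertainty in the weights of the RR sets without losing the ratio $1-1/e$, and it can tolerate no larger factor. This reduces the dependence of the number of RR sets on the accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, which is optimal in the range of Theorem 5. We do not know whether the factor $\ln\ln(16\Lambda)$ is needed. We also leave open whether robust points for general activation functions can be found at a practical cost. Finally, Theorem 5 does not apply to algorithms that inspect the graph directly.

# Appendix

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

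Let $a$ be as in Definition 2, and let $\Gamma=\{0\}\cup\{(t/\Lambda)(1+t)^m:m=0,1,\dots\}$. Let $\mathcal N_t$ consist of all $x'$ with $x'_j/a_j\in\Gamma$ for every $j$ and $\sum_jx'_j/a_j\le d$.

Given $x\in\mathcal P$, round each $x_j/a_j$ down to $\Gamma$. The resulting $x'\in\mathcal N_t$ satisfies
$$x'\le x\le(1+t)x'+(t/\Lambda)a.$$
By (1), $\langle\nabla f_R(x'),x'\rangle\le f_R(x')-f_R(0)\le1$. Also $\nabla f_R(x')\le\nabla f_R(0)\le\sum_{v\in R}\nabla h_v(0)$. Monotonicity and (1) now give
$$0\le f_R(x)-f_R(x')\le\big\langle\nabla f_R(x'),\,tx'+(t/\Lambda)a\big\rangle\le2t .$$

To count the net, note that
$$|\mathcal N_t|\le\sum_{x'\in\mathcal N_t}e^{d-\sum_jx'_j/a_j}\le\Big(e\sum_{r\in\Gamma}e^{-r}\Big)^d.$$
Since $\ln(1+t)\ge t/2$, at most $2+2\ln(\Lambda/t)/t$ elements of $\Gamma$ lie in $[0,1]$. The larger elements are at least $t$ apart, so they contribute at most $e^{-1}/(1-e^{-t})\le1/t$ to the sum. Hence
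$$\sum_{r\in\Gamma}e^{-r}\le\frac{3+2\ln(\Lambda/t)}t\le\frac{3\ln(e\Lambda)}{t^2},$$
and $3e<9$. ∎

### A.2 Proof of Lemma 2

Put $\gamma=1/20$. For a fixed $X(R)\in[0,1]$ and $\nu>0$, each of the inequalities
$$\hat{\mathbb E}X\le(1+\gamma)\,\mathbb EX+\frac\nu{\gamma\theta},\qquad\mathbb EX\le(1+\gamma)\Big(\hat{\mathbb E}X+\frac\nu{\gamma\theta}\Big)\tag{2}$$
fails with probability at most $e^{-\nu}$. This follows from Markov's inequality and the bound $\mathbb Ee^{\pm\gamma X}\le\exp((e^{\pm\gamma}-1)\mathbb EX)$, using $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$.

Let $\tau_m=(1+\gamma)^{-m}$. For $m\ge1$, put
$$t_m=\frac{\tau_m-\tau_{m+1}}2,\qquad\nu_m=\ln\frac{2^{m+1}|\mathcal N_{t_m}|}\delta,\qquad e_m=\frac{\nu_m}{\gamma\theta}.$$
Lemma 1 gives $\nu_m=O(H+dm)$. For each $m$ and each $x'\in\mathcal N_{t_m}$, apply (2) with $\nu=\nu_m$. Use the first inequality for the indicator of $\{Z_{x'}>\tau_{m+1}\}$, and the second for the indicator of $\{Z_{x'}<-\tau_m\}$. The total failure probability is at most $\sum_{m\ge1}2^{-m}\delta=\delta$. Assume that no failure occurs.

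Fix $x\in\mathcal P$ and $\tau\in(\tau_m,\tau_{m-1}]$, and let $x'\in\mathcal N_{t_m}$ be given by Lemma 1. Then $Z_{x'}\le Z_x\le Z_{x'}+\tau_m-\tau_{m+1}$. Writing $\tau'=\tau/(1+\gamma)^2\le\tau_{m+1}$, we obtain
$$\{Z_x>\tau\}\subseteq\{Z_{x'}>\tau_{m+1}\}\subseteq\{Z_x>\tau'\},$$
$$\{Z_x<-\tau\}\subseteq\{Z_{x'}<-\tau_m\}\subseteq\{Z_x<-\tau'\}.$$
Therefore, with $\widehat{\Pr}$ denoting sample frequency,
$$\widehat{\Pr}[Z_x>\tau]\le(1+\gamma)\Pr[Z_x>\tau']+e_m,$$
$$\Pr[Z_x<-\tau]\le(1+\gamma)\big(\widehat{\Pr}[Z_x<-\tau']+e_m\big).$$

Integrate over $\tau\in(0,1]$. The errors sum to $\bar e=\sum_{m\ge1}(\tau_{m-1}-\tau_m)e_m$, which is $O(H/\theta)$ because $\sum_{m\ge1}m(\tau_{m-1}-\tau_m)=21$ and $d\le H$. Since $|Z_x|\le1$ and $(1+\gamma)^3<5/4$, we get
$$\hat{\mathbb E}(Z_x)_+\le\tfrac54\,\mathbb E(Z_x)_++\bar e,\qquad\mathbb E(Z_x)_-\le\tfrac54\,\hat{\mathbb E}(Z_x)_-+2\bar e .$$
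Substituting these into $\mathbb EZ_x=\mathbb E(Z_x)_+-\mathbb E(Z_x)_-$ proves the lemma. ∎

### A.3 Completing the Proof

Apply Lemma 2 with $b(R)=\alpha f_R(x^*)$, and let $x$ be robust for the sample. Set $w_i=1$ if $Z_x(R_i)\ge0$, and $w_i=25/16$ otherwise. These weights are allowed, since $25/16<1/\alpha$. Definition 3 with $y=x^*$, multiplied by $4/5$, gives
$$\tfrac45\,\hat{\mathbb E}(Z_x)_+-\tfrac54\,\hat{\mathbb E}(Z_x)_-+\frac{s(x)-s(x^*)}n\ge-\frac1\theta .$$
Since $n\,\mathbb EZ_x=g(x)-\alpha g(x^*)$, Lemma 2 proves the theorem for any $C_0\ge C+1$. We fix $C_0=\max\{C+1,20\}$. ∎

## B Omitted Proofs in Subsection 3.3

### B.1 Proof of Lemma 3

Both sides are affine in $t^*$, so it suffices to check $t^*\in\{0,1\}$. By continuity we may assume $t>0$, so that $\Phi'(t)=\psi(t)/t$. For $t^*=0$, the claim is $w\psi(t)\ge\psi(t)$, which holds.

For $t^*=1$, we have $\psi(t)\le\alpha$, so the worst weight is $w=1/\alpha$. The claim becomes $\psi(t)/\alpha-1\ge\psi(t)-\psi(t)/t$. After division by $\psi(t)$, this reads
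$$\frac1{\psi(t)}-\frac1t\le\frac1\alpha-1 .$$
Equality holds at $t=1$. The left side is nondecreasing, because its derivative is $t^{-2}-(2\sinh(t/2))^{-2}\ge0$. ∎

We will also use a consequence of $\Phi''\ge-1/2$. For $t,t^*,\tau\in[0,1]$,
$$\Phi\big(t+\tau(t^*-t)\big)-\Phi(t)\ge\tau\,\Phi'(t)(t^*-t)-\tau^2/4.\tag{3}$$

### B.2 Proof of Proposition 1

Fix $y\in\mathcal P$, and put $t_i=\bar f_{R_i}(x)$, $t_i^*=\bar f_{R_i}(y)$ and $\tau=2\xi$. Compare $x$ with $(1-\tau)x+\tau y$. Concavity of $\bar f_{R_i}$ and $f_0$, monotonicity of $\Phi$, and (3) give
$$\frac1\theta\sum_i\Phi'(t_i)(t_i^*-t_i)+f_0(y)-f_0(x)\le\frac{\xi^2}\tau+\frac\tau4=\xi .$$
The inequality $1-q\le e^{-q}$ and the union bound give $\psi(\bar f_R)\le f_R\le\bar f_R$. By Lemma 3,
$$w_i\big(f_{R_i}(x)-\alpha f_{R_i}(y)\big)\ge w_i\big(\psi(t_i)-\alpha t_i^*\big)\ge\Phi'(t_i)(t_i-t_i^*).$$
Averaging over $i$ and using the first inequality finishes the proof. ∎

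### B.3 Proof of Lemma 4

We drop the index $i$ and extend the definition of $z_{jm}$ to $m=0$. Put $D_{jm}=j/N-f(z_{jm})$. By (1) and the hypothesis,
$$D_{j,m-1}-D_{jm}\ge\frac1N\langle\nabla f(z_{jm}),u_j\rangle\ge\frac{p_jD_{jm}-\eta}N .$$
Thus $D_{jm}\le(D_{j,m-1}+\eta/N)/(1+p_j/N)$. With $b_j=(1+p_j/N)^{-N}\in(0,1]$, this yields $D_{jN}\le b_jD_{j0}+\eta$.

Moreover, $D_{j0}=D_{j-1,N}+1/N$ for $j\ge2$, and $D_{1,0}\le1/N$. Unrolling the recursion gives
$$1-f(z_{NN})=D_{NN}\le\frac1N\sum_{j=1}^N\prod_{l\ge j}b_l+N\eta .$$
Since $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, and $p_l\le1$, we have $\ln b_l\le-p_l(1-\frac1{2N})$. Hence
$$\prod_{l\ge j}b_l\le e^{-t_j(1-1/(2N))}\le e^{-t_j}+\frac1{2N}.$$

Finally, $z_{NN}=\sum_ju_j$. Writing $\wedge$ for the coordinatewise minimum, we have $f(x)\ge f(x\wedge z_{NN})\ge f(z_{NN})-K_i(\omega)$. The total error is at most $\frac1{2N}+N\eta+\eta\le\frac2N$. ∎

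### B.4 Proof of Theorem 2

**Feasible points satisfy all cuts.** For $y\in\mathcal P$, define $\omega^y\in\mathcal W$ as follows. Its first component is $y$. For each $i$, let $j_i=\lfloor Nf_i(y)\rfloor$. If $j_i\ge1$, set $p_{ij_i}=1$ and $u_{ij_i}=y$. All other entries are zero. The tail sums $t^y_{ij}$ of this point satisfy
$$\frac1N\sum_jt^y_{ij}=\frac{j_i}N\ge f_i(y)-\frac1N.\tag{4}$$

Clearly $K_i(\omega^y)=0$. For every $z\ge0$, monotonicity and (1) give
$$j_i/N\le f_i(z+y)\le f_i(z)+\langle\nabla f_i(z),y\rangle,$$
so $K_{i,j,z}(\omega^y)\le0$ for all $j$. The set $\mathcal K$ always contains the nonnegative cuts $K_i$. Hence the penalty $\max_{K\in\mathcal K}K$ is convex and nonnegative, and it vanishes at every $\omega^y$.

**Stored cuts are nearly satisfied.** On $\mathcal W$ we have $\|\omega\|_2^2\le3\theta dN\Delta^2$, so $\rho\|\omega\|_2^2\le1/N$. The first three terms of $J_{\mathcal K}$ therefore have a sum that lies in a fixed interval of length at most $2+2L\Delta\le4L\Delta$. Comparison with any $\omega^y$ shows that $\max J_{\mathcal K}$ lies in this interval too. The same comparison shows that the point found in step 2 satisfies
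$$\max_{K\in\mathcal K}K(\omega)\le\frac{4L\Delta+\zeta}M\le\frac\eta2.\tag{5}$$

**Running time.** Suppose that step 3 adds a cut $K$ at $\omega$. Let $\mathcal K'$ be the new set and $\omega'$ the next point. Then $K(\omega)>\eta$, while $K(\omega')\le\eta/2$ by (5). The cut $K$ is linear, and its gradient has squared norm at most $1+dL^2\le2dL^2$. Hence
$$\frac\rho4\|\omega-\omega'\|_2^2\ge\frac{\rho\eta^2}{32dL^2}=2\zeta.$$
The function $J_{\mathcal K}+\rho\|\cdot\|_2^2$ is concave, and $J_{\mathcal K}\ge J_{\mathcal K'}$. Evaluating $J_{\mathcal K}$ at the midpoint of $\omega$ and $\omega'$ gives
$$\max J_{\mathcal K}\ge\frac{J_{\mathcal K}(\omega)+J_{\mathcal K'}(\omega')}2+2\zeta\ge\frac{\max J_{\mathcal K}+\max J_{\mathcal K'}}2+\zeta .$$
So each new cut lowers the maximum by at least $2\zeta$, and there are at most $1+2L\Delta/\zeta$ rounds.

For a concave function with supergradients of norm at most $G$ on a convex set of diameter $D$, the projected subgradient method reaches error $\zeta$ in $O(1+G^2D^2/\zeta^2)$ steps [15]. Here $G$, $D$ and $1/\zeta$ are polynomially bounded. The set $\mathcal W$ is a product of $\mathcal P$, simplices and boxes, so projections onto it are available. Step 3 uses $\theta N^2$ evaluations of the $f_i$ and their gradients. The total time is therefore polynomial.

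**Robustness.** Let $\omega$ be the final point, and fix $y\in\mathcal P$. Move from $\omega$ to $(1-\tau)\omega+\tau\omega^y$, where $\tau=1/N$. The penalty does not increase, and $\rho\|\cdot\|_2^2$ increases by at most $\tau/N$. The objective $J_{\mathcal K}$ increases by at most $\zeta\le N^{-2}$. By (3) and the concavity of $f_0$,
$$\frac1{\theta N}\sum_{i,j}\Phi'(t_{ij})(t^y_{ij}-t_{ij})+f_0(y)-f_0(x)\le\frac\zeta\tau+\frac\tau4+\frac1N\le\frac3N.\tag{6}$$

By (5) and the stopping condition, Lemma 4 applies to every $i$. Together with (4) and Lemma 3, it gives, for every $w_i\in[1,1/\alpha]$,
$$\begin{aligned}w_i\big(f_i(x)-\alpha f_i(y)\big)&\ge\frac1N\sum_jw_i\big(\psi(t_{ij})-\alpha t^y_{ij}\big)-\frac{w_i(2+\alpha)}N\\&\ge\frac1N\sum_j\Phi'(t_{ij})(t_{ij}-t^y_{ij})-\frac5N .\end{aligned}$$
Averaging over $i$ and using (6), we obtain
$$F_w(x)-\alpha F_w(y)\ge f_0(y)-f_0(x)-8/N.$$
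Since $8/N\le\xi$, the point $x$ is $\xi$-robust. ∎

### B.5 Proof of Theorem 3

Consider one round, and put $E=C_0nH/\theta$. Apply Theorem 1, Lemma 2 with $b=0$, and the second inequality of (2) with $X=f_R(x^*)$. With probability at least $1-3\delta$, the computed point satisfies $(g+s)(x)\ge\alpha\,\mathrm{OPT}-E$, and
$$g(y)\ge\tfrac45\hat g(y)-E\quad\text{for all }y\in\mathcal P,\qquad\hat g(x^*)\ge\tfrac45g(x^*)-E.\tag{7}$$
With probability at least $1-n^{-\ell}$, these inequalities hold in every round. Assume that they do.

If the test $(\hat g+s)(x)\ge3E/\varepsilon$ succeeds, then (7) and $s\ge0$ give
$$\mathrm{OPT}\ge\tfrac45\cdot3E/\varepsilon-E\ge E/\varepsilon.$$
So the returned point has value at least $(\alpha-\varepsilon)\mathrm{OPT}$.

Next, robustness with all weights equal to $5/4$ gives $(\hat g+s)(x)\ge\alpha\hat g(x^*)+s(x^*)-n/\theta$. By (7) and $\frac45\alpha>\frac12$, this is at least $\mathrm{OPT}/2-2E$. The test therefore succeeds once $E\le\varepsilon\,\mathrm{OPT}/10$.

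In round $i$ we have $E\le\varepsilon n/2^i$, so the test succeeds by the first round with $2^i\ge10n/\mathrm{OPT}$. Since $1\le\mathrm{OPT}\le2n$, this round satisfies $i\le I$ and $2^i\le20n/\mathrm{OPT}$. The total number of RR sets is thus $O(nH/(\varepsilon\,\mathrm{OPT}))$, and $\ln(1/\delta)=O(\ell\ln n)$.

The time bound follows from Theorem 2 with $L=\max\{1,nL_h,\lambda L_c\}$. Values and gradients of $f_R$ are computed from queries by the product rule. ∎

## C Omitted Proofs in Section 4

### C.1 An Activation Function with a Hidden Optimum

Let $0<\varepsilon\le1/200$, let $d$ be even, and suppose that $k_0=\lfloor\varepsilon d/(20\ln(1/\varepsilon))\rfloor\ge1$. For a set $A\subseteq[d/2]$ of size $k_0$, put
$$\chi(x)=\sum_{j\le d/2}\min\{x_j,1/k_0\},\qquad\chi_A(x)=\sum_{j\in A}\min\{x_j,1/k_0\}\in[0,1].$$
Let $\varphi$ equal $\psi$ on $[0,\varepsilon]$, and continue it along its tangent, so that $\varphi(z)=1-e^{-\varepsilon}(1+\varepsilon-z)$ on $[\varepsilon,1]$. Then $\varphi$ is increasing and concave, $\varphi\ge\psi$, and $1-\varepsilon\le\varphi(1)\le1$. Define
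$$h^A=\min\big\{1-\varepsilon,\ 1-(1-\varphi(\chi_A))\,e^{-(\chi-\chi_A)}\big\},\qquad h^0=\min\{1-\varepsilon,\ \psi(\chi)\}.$$

Both functions are monotone and DR-submodular by the closure rules of Section 2, and their partial derivatives lie in $[0,1]$. The point $\mathbf 1_A/k_0$ has 1-norm 1, and $h^A(\mathbf 1_A/k_0)=1-\varepsilon$.

**Lemma 5.** Fix $x\ge0$ and choose $A$ uniformly at random. Except with probability at most $\exp(-\varepsilon^2d/(160\ln(1/\varepsilon)))$, the functions $h^A$ and $h^0$ agree on $x+[0,\varepsilon/(2d)]^d$. In particular, they give the same answer to a query at $x$.

*Proof.* Since $\varphi\ge\psi$, the two functions agree wherever $\chi\ge\ln(1/\varepsilon)$. They also agree wherever $\chi_A\le\varepsilon$. So it suffices to bound $\Pr[\chi_A(x)>\varepsilon/2]$ when $\chi(x)<\ln(1/\varepsilon)$.

The variable $Y=k_0\chi_A(x)$ is a sum of numbers in $[0,1]$ sampled without replacement, and $\mathbb EY=2k_0^2\chi(x)/d\le\varepsilon k_0/10$. Exponential moments without replacement are at most those with replacement [9, Theorem 4], so $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$. Markov's inequality gives $\Pr[Y>\varepsilon k_0/2]\le e^{-\varepsilon k_0/4}$. Finally, $k_0\ge\varepsilon d/(40\ln(1/\varepsilon))$. ∎

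### C.2 Proof of Theorem 4

(a) Put $w'_i=\min\{w_i,1/\alpha\}$. Then $F_w(x)\ge F_{w'}(x)$, and
$$\alpha w'_i=\min\{\alpha w_i,1\}\ge\min\{\alpha,1/\kappa\}\,w_i.$$
Apply Definition 3 to $w'$.

(b) Let $\theta=d$ and $f_i(x)=\min\{x_i,1\}$. Every $x\in\mathcal P$ has a coordinate $x_i\le1/d$. Give this function weight $\kappa$ and all others weight 1. The ratio $F_w(x)/F_w(e_i)$ is then at most $1/\kappa+1/d$, and we take $d>1/\varepsilon$.

For the last statement, we may assume $\varepsilon\le1/200$. Take $f_1=h^A$ for a uniformly random $A$. The queries and the output of the algorithm on $h^0$ do not depend on $A$. By Lemma 5 and a union bound, with probability $1-o(1)$ as $d\to\infty$, the run on $h^A$ is the same and its output has value $h^0(x)\le\alpha$. The optimum is $1-\varepsilon$, and $\alpha/(1-\varepsilon)<\alpha+\varepsilon$. ∎

### C.3 Proof of Theorem 5

**The instance.** Put
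$$\beta=\frac1{\lfloor1/(30\varepsilon)\rfloor},\qquad r=\frac d6,\qquad m=\Big\lceil\frac{\beta W_0}r\Big\rceil,\qquad W=\frac{rm}\beta .$$
Then $30\varepsilon\le\beta\le60\varepsilon\le0.3$ and $\beta W_0/r\ge180$. Hence $W$ is an integer in $[W_0,1.01W_0]$, and $d\le\varepsilon W$.

The network has the following parts, and all its edges are always live.

- A *hub* has edges to $W$ followers. Its activation function is $h^A$, with $A$ uniformly random. This function depends on the first $d/2$ coordinates.
- There are $r$ *groups*, each with three candidates and $m$ followers. In each group, one candidate is chosen uniformly and independently as the *leader*, and it has edges to the $m$ followers. Every candidate $v$ has its own coordinate among the last $d/2$, and $h_v(x)=\min\{1,rx_v/\beta\}$.
- The remaining nodes are isolated. They and all followers have $h_v=0$.

The first two parts use at most $(1+\beta)W+d\le1.32W_0\le n$ nodes. The domain bounds the first $d/2$ coordinates by $1/k_0$ and the others by $\beta/r$. The cost is $\|x\|_1$ and the budget is $k=1+\beta$.

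Spending $1/k_0$ on each coordinate of $A$ and $\beta/r$ on each leader shows that
$$\mathrm{OPT}\ge(1-\varepsilon+\beta)W\ge W_0.\tag{8}$$
In the other direction, $\mathrm{OPT}\le1.32W_0+\lambda k\le2W_0$.

In Definition 2, take $a_j=2k/d$ on the first $d/2$ coordinates and $a_j=\beta/r$ on the others. Each half contributes at most $d/2$ to $\sum_jx_j/a_j$. An RR set contains at most one node with $h_v\ne0$. The value of $\langle\nabla h_v(0),a\rangle$ is $k$ for the hub and 1 for a candidate. So 2 is a sensitivity bound.

**A run that ignores $A$.** Let $\theta\le c_1nd/(\varepsilon W_0)$ be the allowed number of RR sets, and draw their roots in advance. Call a group *seen* if one of its followers is among these roots. The RR sets depend neither on $A$ nor on the leaders of unseen groups.

Run the algorithm, within its two limits, with queries to the hub answered by $h^0$. Let $x\in\mathcal P$ be its output, taking $x=0$ if it has no feasible output. This run is determined by the coins, the roots and the leaders of seen groups. Let $y$ and $y'$ be the amounts that $x$ spends on the first and the last $d/2$ coordinates. We exclude three events.

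1. The functions $h^A$ and $h^0$ give different answers at some query or at $x$. The run is independent of $A$, so Lemma 5 and a union bound show that this has probability at most $2\exp(-(\frac1{160}-c_1)C_1)$.

2. More than $r/10$ groups are seen. Each group is seen with probability at most $\theta m/n\le364c_1$. By Markov's inequality, the event has probability at most $3640c_1$.

3. The followers in unseen groups contribute more than $Wy'/3+\beta W/20$ to $g(x)$. Condition on the coins, the roots and the leaders of seen groups. The contribution is then a sum of at most $r$ independent terms in $[0,m]$, with mean at most $\frac m3\cdot\frac r\beta\,y'=Wy'/3$. Since $\beta W=rm$, Hoeffding's inequality bounds the probability by $e^{-r/200}$.

Take $c_1=1/40000$ and $C_1$ large. The three probabilities are then at most $1/20$, $1/10$ and $1/20$, which sum to $1/5$.

**The value of the output.** Outside these events, the true run also outputs $x$. The followers of the hub contribute at most $W\psi(y)$, and those of seen groups contribute at most $\beta W/10$. The hub and the candidates themselves contribute at most $d\le\varepsilon W$. Therefore
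$$(g+s)(x)\le W\psi(y)+\frac W3\,y'+\lambda(k-y-y')+0.15\beta W+\varepsilon W .$$

Both $W/3$ and $\lambda$ are at most $W/e$, and concavity gives $\psi(y)\le\alpha+(y-1)/e$. So the first three terms sum to at most
$$W\Big(\alpha+\frac{y-1}e+\frac{k-y}e\Big)=W\Big(\alpha+\frac\beta e\Big).$$
Hence $(g+s)(x)\le W(\alpha+0.52\beta+\varepsilon)$.

On the other hand, (8) and $\beta\le0.3$ give
$$(\alpha-\varepsilon)\mathrm{OPT}\ge W(\alpha+0.63\beta-2\varepsilon).$$
This exceeds the value of $x$ by at least $W(0.11\beta-3\varepsilon)\ge0.3\varepsilon W>0$. So the algorithm fails outside the three events. ∎

### C.4 Proof of Proposition 2

With probability at least $1-2\delta$, both inequalities in (7) hold with $E=C_0nH/\theta$. An exact maximizer $x$ of $\hat g+s$ then satisfies
$$(g+s)(x)\ge\tfrac45(\hat g+s)(x)-E\ge\tfrac45(\hat g+s)(x^*)-E\ge\tfrac{16}{25}\,\mathrm{OPT}-2E .$$
Since $16/25-\alpha>1/150$, it suffices to take $C_2=300C_0$. ∎
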